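\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage[margin=3cm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dE}{\delta\mathbf{E}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\wh}{\widehat}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}

\title{The exact bias distribution of pseudo-linear regression identification algorithms under white or whitened excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2018, B.~Vau and H.~Bourl\`es described the limit model of a pseudo-linear regression (PLR) algorithm as the minimizer of the variance of an equivalent prediction error. For a system outside the model set, this description has since been weakened to an approximation for small bias. We give an exact one, valid for a bias of any size: a model with stable predictor and stable loop is a stationary point if and only if it fits the system at least as well as every competing model, \emph{the fit being measured with the frequency weight of the competitor}. This is proved for output error and ARMAX predictors, in open- and closed-loop, when the excitation is white and the controller degrees do not exceed those of the model. In open-loop this allows autoregressive inputs of order up to the degree of the model numerator. For output error predictors we exclude controller poles outside the unit circle, show that the open-loop input condition is necessary, and treat other spectra by regressor filtering. For ARMAX predictors the noise misfit is a Kullback--Leibler divergence. Under the same assumptions, with a noise spectrum bounded away from zero in the ARMAX case, stationary points exist.
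\end{abstract}

\section{Introduction}

When a system does not belong to the model set, one needs to know how an identification method spreads the unavoidable misfit over frequency. For prediction error methods the answer goes back to Wahlberg and Ljung \cite{WL}, and closed-loop schemes were compared on this basis in \cite{KL}. PLR algorithms are harder to analyse, since they solve a correlation equation instead of minimizing a criterion. Vau and Bourl\`es \cite[Theorem~1 and Table~3]{VB18} attached to each of them an equivalent prediction error, and stated that the limit model minimizes its variance. Following a remark of X.~Bombois, they later restricted this statement to systems in the model set, and obtained an approximate version for small bias (\cite{VB26a}, as summarized in \cite[Section~3.1]{VB26b}). These results leave open the bias distribution when the bias is not small.

We solve this problem under a hypothesis (H): the excitation is white and the controller degrees do not exceed those of the model. The variance in question can then exceed its minimum by an arbitrarily large factor at the only stationary point (Lemma~\ref{l:counter}). However, the equivalent prediction error is the prediction error passed through a filter that depends on the model. If two models are compared through the filter of the second one, the stationary points are exactly the models that lose no comparison, and the gap is given by an identity. Theorem~\ref{t:oe} proves this for output error predictors, when the controller has no pole outside the unit circle. Theorem~\ref{t:armax} proves it for ARMAX predictors, with a Kullback--Leibler noise term, and shows that the identified model is stabilized by the controller. Both give a priori error bounds, with no positive real condition and no bound on the order of the system. Theorem~\ref{t:exist} gives the existence of stationary points. Section~\ref{s:col} treats coloured excitations and shows that (H) is necessary for the open-loop output error scheme. Section~\ref{s:ex} contains an example. As in \cite{VB18}, we study stationary points, not the convergence of the recursion.

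Several earlier ideas are used. For white input, the stationary points of the open-loop output error scheme have a known description by interpolation conditions \cite{Reg}; Lemma~\ref{l:filter} is a closed-loop, state-space form of it. The Lyapunov argument of Lemma~\ref{l:match} is adapted from work on least squares by Mullis and Roberts \cite{MR} and Inouye \cite{In}. For a pure moving average model, the PLR equations are the optimality conditions of the Kullback--Leibler problem of \cite{BGL,GL}, which suggested our noise term. Testing a solution with the weight of a competitor is analogous to Minty's form of a variational inequality. Other related results are the boundedness of reduced-order hyperstable algorithms \cite{JA}, the analysis of PLR for a system in the model set \cite{SSAS}, and the effect of input colour on the correlation approach \cite{Ga}. Outside the model set, existence of stationary points was known for the open-loop output error scheme \cite{RMA} and for first-order moving averages \cite{CF}.

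\section{Model structures and equivalent prediction error}\label{s:models}

We write $z$ for the backward shift $q^{-1}$. A polynomial is \emph{monic} if it equals $1$ at $z=0$, and \emph{stable} if it has no zero in $|z|\le1$. A transfer function is \emph{stable} if it is analytic and bounded in $|z|<1$; it need not be rational. Coefficients are real. We put
\[
\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f(e^{-i\omega})\,d\omega,\qquad \|f\|^2=\langle|f|^2\rangle ,
\]
and $zH^2$ is the space of strictly causal transfer functions of finite norm. Signals are centered and stationary, and a signal of spectral density $\Phi$ has variance $\langle\Phi\rangle$.

The system and the controller are
\[
y=Gu+v,\qquad Su=-Ry+r,
\]
where $G(0)=0$, $R$ and $S$ are polynomials, $S$ is monic, and the excitation $r$ has a bounded spectral density $\Phi_r$. We assume that $U=1/(S+GR)$ and $T=GU$ are stable, and that $w=Uv$ is uncorrelated with $r$ and has a bounded spectral density $\Psi$. Then
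\begin{equation}\label{e:data}
y=Tr+Sw,\qquad u=Ur-Rw,\qquad SU+RT=1 .
\end{equation}
In the notation of \cite{VB18}, the sensitivity function is $S_{yp}=SU$, and $r=Sr_u$. Open-loop operation is the case $R=0$. There $S$ is any stable monic polynomial, and merely defines $r=Su$.

The parameter vector $\theta$ lists the coefficients of
\[
A=1+\sum_{k=1}^na_kz^k,\qquad B=\sum_{k=1}^mb_kz^k\qquad(n,m\ge1),
\]
and, for ARMAX models, of $C=1+\sum_{k=1}^pc_kz^k$. We put
\[
P=AS+BR,\qquad D=AT-BU=A\,(G-B/A)\,U ,
\]
so that $Ay-Bu=Dr+Pw$. In both structures the prediction error $\varepsilon$ is given by
\begin{equation}\label{e:pred}
\Pi\,\xi=Ay-Bu,\qquad \varepsilon=N\xi ,
\end{equation}
with the following polynomials $\Pi,N$ and regressor $\phi$.
\begin{itemize}
\item \emph{Output error} (OLOE in open-loop, CLOE in closed-loop): $\Pi=P$ and $N=S$. The predicted signals are $\wh y=y-S\xi=(B/P)r$ and $\wh u=u+R\xi=(A/P)r$, and
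\[
\phi(t)=[-\wh y(t-1),\dots,-\wh y(t-n),\ \wh u(t-1),\dots,\wh u(t-m)]^T .
\]
\item \emph{ARMAX}: $\Pi=C$, $N$ is a fixed stable monic polynomial of degree at most $p$, and
\[
\phi(t)=[-y(t-1),\dots,-y(t-n),\ u(t-1),\dots,u(t-m),\ \xi(t-1),\dots,\xi(t-p)]^T .
\]
\end{itemize}
The ARMAX case with $N=1$ is extended least squares, on open- or closed-loop data. If $S$ is stable and $p\ge\max(n+\deg S,\,m+\deg R)$, the choice $N=S$ gives the closed-loop ARMAX predictor in the form of Landau and Karimi \cite{LK}, namely $A\wh y=B\wh u+(C-P)\varepsilon/S$. Indeed its regressor, made of past values of $\wh y=y-S\xi$, $\wh u=u+R\xi$ and $\xi$, spans the same space as ours.

We call $\theta$ \emph{admissible} if $\Pi$ is stable. A \emph{stationary point} is an admissible $\wh\theta$ at which
\begin{equation}\label{e:stat}
\E[\phi(t)\varepsilon(t)]=0 .
\end{equation}
Polynomials and transfer functions attached to $\wh\theta$ carry a hat, and $\wh G=\wh B/\wh A$. The index $0$ refers to a \emph{competitor} $\theta_0$, which is an arbitrary parameter vector, admissible or not.

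The filter of \cite{VB18} is $Q=\Pi/N$. For output error predictors, the equivalent prediction error is $\varepsilon_E=Q\varepsilon+(1-Q)S_{yp}v=Dr+Sw$. Up to a constant, its variance is
\[
J(\theta)=\langle|D|^2\Phi_r\rangle .
\]
If $Q$ is replaced by the filter $Q_0$ of a competitor, this signal becomes $(P_0/P)Dr+Sw$. Up to the same constant, its variance is
\begin{equation}\label{e:J}
J(\theta\,|\,\theta_0)=\big\langle|P_0/P|^2|D|^2\Phi_r\big\rangle ,\qquad\text{so that}\quad J(\theta_0\,|\,\theta_0)=J(\theta_0).
\end{equation}
In open-loop, $J(\wh\theta\,|\,\theta_0)=\langle|A_0|^2|G-\wh G|^2\Phi_u\rangle$, whatever the choice of $S$.

Finally, when $\wh P$ is stable we put
\[
\eta=\wh D/\wh P,\qquad \Delta_0=(A_0\wh B-B_0\wh A)/\wh P .
\]
Since $\wh PD_0-P_0\wh D=(A_0\wh B-B_0\wh A)(RT+SU)$, we have
\begin{equation}\label{e:split}
D_0=P_0\eta+\Delta_0 .
\end{equation}

\section{Exact bias distribution of pseudo-linear regression algorithms}

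Our hypothesis on the experiment is
\begin{center}
(H)\qquad $r$ is white with unit variance, \quad $\deg S\le m$, \quad $\deg R\le n$.
\end{center}
The unit variance is only a scaling of all the signals. In open-loop, (H) means that $u$ is autoregressive of order at most $m$.

\subsection{Output error predictors}

\begin{lemma}\label{l:counter}
Even in open-loop with white input and $n=m=1$, there are second-order systems having a unique stationary point $\wh\theta$ for which $J(\wh\theta)/\min J$ is arbitrarily large.
\end{lemma}

\begin{proof}
Take $G=-z+z^2/(1-\alpha z)$ with $0<\alpha<1$, and write the model as $bz/(1-az)$, $|a|<1$. The condition $\E[\varepsilon(t)u(t-1)]=0$ gives $b=-1$. The condition $\E[\varepsilon(t)\wh y(t-1)]=0$ then reads $1/(1-\alpha a)+a/(1-a^2)=0$, that is
\begin{equation}\label{e:root}
(1+\alpha)a^2=1+a .
\end{equation}
This equation has exactly one root $\wh a$ in $(-1,1)$, and $\wh a<0$. For $b=-1$ we have $J=(1+a)^2+(\alpha-a)^2/(1-\alpha^2)$. Thus $J(\wh\theta)\ge\alpha^2/(1-\alpha^2)$, whereas $a=\alpha$ gives $\min J\le4$. Let $\alpha\to1$.
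\end{proof}

The analysis rests on the fact that, under (H), the regressor is a state vector of the model loop.

\begin{lemma}\label{l:state}
Assume (H) and let $\theta$ be admissible. There are a matrix $F$ and vectors $g,h$, depending only on $\theta,R,S,N$, such that
\begin{equation}\label{e:state}
\phi(t+1)=F\phi(t)+g\,\varepsilon(t)+h\,r(t),
\end{equation}
with $g=0$ for output error predictors. Each nonzero eigenvalue of $F$ is the reciprocal of a zero of $P$ (output error) or of $PN$ (ARMAX).
\end{lemma}

\begin{proof}
Put $X=(\wh y,\wh u)^T$ in the first case and $X=(y,u,\xi)^T$ in the second. Then $MX=(0,r)^T$, respectively $MX=(0,r,\varepsilon)^T$, where
\[
M=\begin{pmatrix}A&-B\\R&S\end{pmatrix},\qquad\text{respectively}\qquad
M=\begin{pmatrix}A&-B&-C\\R&S&0\\0&0&N\end{pmatrix}.
\]
The determinant is $P$, respectively $PN$, so $M(0)$ is invertible. By (H), the columns of $M$ have degrees at most $n$, $m$ (and $p$). These are the numbers of past values of the components of $X$ stored in $\phi(t)$. Hence $X(t)$ is a fixed linear function of $\phi(t)$, $r(t)$ and, for ARMAX, $\varepsilon(t)$. The other entries of $\phi(t+1)$ are entries of $\phi(t)$, which gives \eqref{e:state}.

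Run this recursion with zero inputs from an eigenvector of $F$ with eigenvalue $\lambda\ne0$. It produces $X(t)=\lambda^tX(0)$ with $X(0)\neq0$ and $M(1/\lambda)X(0)=0$. Thus $\det M(1/\lambda)=0$.
\end{proof}

\begin{lemma}\label{l:filter}
Assume (H) and consider an admissible output error predictor. Let $\zeta=fr$ with $f\in zH^2$, and let $V$ be a stable transfer function. Then
\[
\E[\phi(t)\,(V\zeta)(t)]=V(F)\,\E[\phi(t)\zeta(t)] .
\]
The matrix $V(F)$ is invertible if $V$ has no zero in $|z|<1$.
\end{lemma}

\begin{proof}
Let $\gamma_k=\E[\phi(t)\zeta(t-k)]$. For $k\ge1$, $\zeta(t-k)$ is uncorrelated with $r(t-1)$, so \eqref{e:state} gives $\gamma_k=F\gamma_{k-1}=F^k\gamma_0$. By Lemma~\ref{l:state}, the eigenvalues of $F$ lie in the open unit disc. Summing the power series proves the formula for $V(sz)$, $0<s<1$, and we let $s\to1$ by dominated convergence. The eigenvalues of $V(F)$ are the values of $V$ at those of $F$.
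\end{proof}

\begin{theorem}\label{t:oe}
Consider the output error predictor. Assume (H), and that $S$ has no zero in $|z|<1$ (integrators are allowed). An admissible $\wh\theta$ is a stationary point if and only if
\begin{equation}\label{e:ineq}
J(\wh\theta\,|\,\theta_0)\le J(\theta_0\,|\,\theta_0)\qquad\text{for every }\theta_0 .
\end{equation}
In that case, for every $\theta_0$,
\begin{equation}\label{e:pyth}
J(\theta_0)=J(\wh\theta\,|\,\theta_0)+\|\Delta_0\|^2 .
\end{equation}
\end{theorem}

\begin{proof}
Take all signals at $\wh\theta$, and let $\gamma=\E[\phi(t)(\eta r)(t)]$. We have $\varepsilon=S(\eta r+w)$, and $\phi$ depends on $r$ only. By Lemma~\ref{l:filter}, $\E[\phi\varepsilon]=S(F)\gamma$ with $S(F)$ invertible. So $\wh\theta$ is stationary if and only if $\gamma=0$.

Since $\wh A\wh y=\wh B\wh u$, we have
\begin{equation}\label{e:span}
\Delta_0r=A_0\wh y-B_0\wh u=(\wh\theta-\theta_0)^T\phi .
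\end{equation}
Taking squared norms in \eqref{e:split} and using Lemma~\ref{l:filter} with $V=P_0$, we obtain
\[
J(\theta_0)-J(\wh\theta\,|\,\theta_0)=2(\wh\theta-\theta_0)^TP_0(F)\gamma+\|\Delta_0\|^2 .
\]
If $\gamma=0$, this is \eqref{e:pyth}, which implies \eqref{e:ineq}. Conversely, under \eqref{e:ineq} the left side attains its minimum at $\theta_0=\wh\theta$. Its gradient there is $-2\wh P(F)\gamma$, and $\wh P(F)$ is invertible. Hence $\gamma=0$.
\end{proof}

By \eqref{e:pyth}, $\nabla J(\wh\theta)$ is the gradient at $\wh\theta$ of $\theta_0\mapsto\|P_0\eta\|^2$, which is quadratic in the misfit $\eta$. This is the exact term neglected when $\wh\theta$ is identified with a minimizer of $J$.

\subsection{ARMAX predictors}

We now attach to each parameter vector $\theta$ an innovation variance $\sigma^2>0$. The model of $\Psi$ is then $\Psi_\theta=\sigma^2|C/(PN)|^2$; we write $\wh\Psi$ and $\Psi_0$ as before. The \emph{simulated experiment} of a model $(\wh\theta,\wh\sigma)$ with $\wh C$ and $\wh P$ stable is obtained by replacing $T$, $U$, $w$ in \eqref{e:data} by
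\[
\wh B/\wh P,\qquad \wh A/\wh P,\qquad \wh C\,e/(\wh PN),
\]
where $e$ is white, of variance $\wh\sigma^2$, and uncorrelated with $r$. In that experiment the prediction error at $\wh\theta$ is $e$, and \eqref{e:stat} holds.

\begin{lemma}\label{l:match}
Assume (H) and $\langle\Psi\rangle>0$. Let $\wh\theta$ be a stationary point of the ARMAX predictor, and $\wh\sigma^2=\E[\varepsilon^2]$. Then $\wh P$ is stable, and $(\phi(t),\varepsilon(t),r(t))$ has the same covariance matrix in the true and in the simulated experiments.
\end{lemma}

\begin{proof}
We have $\varepsilon=N(\wh Dr+\wh Pw)/\wh C$ and $\wh D(0)=0$. Thus $\wh\sigma>0$, and $r(t)$ is uncorrelated with $\varepsilon(t)$, as it is with $\phi(t)$. By \eqref{e:stat}, the three variables $\phi(t),\varepsilon(t),r(t)$ are mutually uncorrelated.

Suppose that $\wh P(z_*)=0$ with $0<|z_*|\le1$. With $M$ and $X$ as in Lemma~\ref{l:state}, choose a complex row vector $\mu\ne0$ with $\mu M(z_*)=0$. Then $\mu M(z)=(1-z/z_*)\ell(z)$, where the entries of $\ell$ are polynomials of degrees less than $n,m,p$. The signal $s=\ell X$ satisfies
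\[
s(t)=s(t-1)/z_*+\mu_2\,r(t)+\mu_3\,\varepsilon(t),
\]
and $s(t-1)$ is a linear function of $\phi(t)$. Therefore
\[
(1-|z_*|^{-2})\,\E|s|^2=|\mu_2|^2+\wh\sigma^2|\mu_3|^2 ,
\]
which forces $\mu_2=\mu_3=0$. The third entry of $\mu M(z_*)=0$ now gives $\wh C(z_*)=0$, a contradiction. So $\wh P$ is stable.

By Lemma~\ref{l:state}, $F$ has spectral radius less than one. In both experiments, the covariance matrix of $\phi(t)$ solves $\Sigma=F\Sigma F^T+\wh\sigma^2gg^T+hh^T$, and this equation has only one solution.
\end{proof}

We use the nonnegative functions
\[
\kl(a,b)=a\log(a/b)-a+b,\qquad \chi(x)=x-1-\log x ,
\]
with $0\log0=0$. The counterpart of \eqref{e:J} is
\begin{equation}\label{e:cJ}
\cJ(\theta\,|\,\theta_0)=\Big\langle\frac{\sigma_0^2|C_0|^2}{\sigma^2|C|^2}\,|D|^2+|P_0|^2\kl(\Psi,\Psi_\theta)\Big\rangle,
\qquad \cJ(\theta_0)=\cJ(\theta_0\,|\,\theta_0),
\end{equation}
where the variances are left implicit. The value $\cJ(\theta_0)$ is finite for every competitor, since the logarithm of the modulus of a nonzero polynomial is integrable on the unit circle.

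\begin{theorem}\label{t:armax}
Consider the ARMAX predictor. Assume (H) and $\langle\Psi\rangle>0$. For $\wh\theta$ admissible and $\wh\sigma>0$, the following are equivalent:
\begin{itemize}
\item[(i)] $\wh\theta$ is a stationary point and $\wh\sigma^2=\E[\varepsilon^2]$;
\item[(ii)] $\wh P$ is stable and $\cJ(\wh\theta\,|\,\theta_0)\le\cJ(\theta_0\,|\,\theta_0)$ for every $(\theta_0,\sigma_0)$.
\end{itemize}
In that case, for every $(\theta_0,\sigma_0)$,
\begin{equation}\label{e:pyth2}
\cJ(\theta_0)=\cJ(\wh\theta\,|\,\theta_0)+\|\Delta_0\|^2+\big\langle|P_0|^2\,\Psi\,\chi(\Psi_0/\wh\Psi)\big\rangle .
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{l:match}, $\wh P$ is stable under either condition. Take all signals at $\wh\theta$. Let $\dE$ denote an expectation in the true experiment minus the same expectation in the simulated one. In the true experiment, $A_0y-B_0u=D_0r+P_0w$ and $\wh C\xi=\wh Dr+\wh Pw$. In the simulated one, $D_0$, $\wh D$, $\Psi$ become $\Delta_0$, $0$, $\wh\Psi$. Hence
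\begin{align*}
\dE[(A_0y-B_0u)^2]&=\big\langle|D_0|^2-|\Delta_0|^2+|P_0|^2(\Psi-\wh\Psi)\big\rangle,\\
\frac{\sigma_0^2}{\wh\sigma^2}\,\dE[(C_0\xi)^2]&=\Big\langle\frac{\sigma_0^2|C_0|^2}{\wh\sigma^2|\wh C|^2}|\wh D|^2+|P_0|^2\Big(\frac{\Psi\Psi_0}{\wh\Psi}-\Psi_0\Big)\Big\rangle .
\end{align*}
Moreover, at almost every frequency,
\[
\kl(\Psi,\Psi_0)-\kl(\Psi,\wh\Psi)-\Psi\chi(\Psi_0/\wh\Psi)=(\Psi-\wh\Psi)-\Big(\frac{\Psi\Psi_0}{\wh\Psi}-\Psi_0\Big).
\]
Let $\mathcal R\ge0$ be the sum of the last two terms of \eqref{e:pyth2}. These three identities give
\begin{equation}\label{e:key}
\cJ(\theta_0)-\cJ(\wh\theta\,|\,\theta_0)-\mathcal R=\dE[(A_0y-B_0u)^2]-\frac{\sigma_0^2}{\wh\sigma^2}\,\dE[(C_0\xi)^2].
\end{equation}

Assume (i). At time $t$, the signals $A_0y-B_0u$ and $C_0\xi$ are linear functions of $(\phi(t),\varepsilon(t),r(t))$, the same in both experiments. By Lemma~\ref{l:match} the right side of \eqref{e:key} vanishes. This proves \eqref{e:pyth2} and (ii).

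Assume (ii). As functions of $(\theta_0,\sigma_0)$, both $\cJ(\theta_0)-\cJ(\wh\theta\,|\,\theta_0)$ and $\mathcal R$ are nonnegative, smooth near $(\wh\theta,\wh\sigma)$, and zero at that point. So the right side of \eqref{e:key} has zero gradient there. Since $\wh Ay-\wh Bu=\wh C\xi$, the derivatives in $\theta_0$ and in $\sigma_0$ give
\begin{equation}\label{e:grad}
\dE[\phi(t)(\wh C\xi)(t)]=0,\qquad \dE[(\wh C\xi)^2]=0 .
\end{equation}
It follows that $\dE[(V\xi)(\wh C\xi)]=0$ for every real polynomial $V$ of degree at most $p$.

The map $V\mapsto\operatorname{Re}\big(V\overline{\wh C}\big)$ sends these polynomials to cosine polynomials of degree at most $p$. It is injective: if $\operatorname{Re}(V/\wh C)=0$ on the circle, then $V/\wh C$, which is analytic on the closed disc, is an imaginary constant, hence zero. By equality of dimensions the map is onto. Consequently
\[
\dE[\xi(t)\xi(t-k)]=0,\qquad 0\le k\le p .
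\]
As $\deg N\le p$, we get $\dE[\varepsilon^2]=0$ and $\dE[\varepsilon(t)\xi(t-k)]=0$ for $0\le k\le p$.

Put $\gamma_k=\dE[\phi(t)\xi(t-k)]$. For $1\le k\le p$, $r(t-1)$ is uncorrelated with $\xi(t-k)$, so \eqref{e:state} gives $\gamma_k=F\gamma_{k-1}$. The first equation of \eqref{e:grad} becomes $\wh C(F)\gamma_0=0$. This matrix is invertible, because $\wh C$ is stable and $F$ has spectral radius less than one. Thus $\gamma_0=0$ and $\dE[\phi\varepsilon]=N(F)\gamma_0=0$. Condition (i) holds in the simulated experiment, so it holds in the true one.
\end{proof}

\subsection{Expression of the bias distribution}

Table~\ref{tab} writes the criteria in terms of the system. The weight $|\wh A|^2$ that \cite[Table~3]{VB18} puts on $|G-\wh G|^2$ is multiplied by $|Q_0/\wh Q|^2$, and also by $\sigma_0^2/\wh\sigma^2$ for ARMAX models. The quadratic noise term is replaced by a divergence between spectra. In the table, $\wh W=\wh C/(N\wh A)$ and $\wh S_{yp}=\wh AS/\wh P$.

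\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{2.3}
\begin{tabular}{|l|l|c|}
\hline
\multicolumn{2}{|c|}{Predictor}&Integrand of $J(\wh\theta\,|\,\theta_0)$ or $\cJ(\wh\theta\,|\,\theta_0)$\\ \hline
Open-loop&Output error&$|A_0|^2|G-\wh G|^2\Phi_u$\\ \cline{2-3}
&ARMAX&$\dfrac{\sigma_0^2|C_0|^2}{\wh\sigma^2|\wh C|^2}|\wh A|^2|G-\wh G|^2\Phi_u+|A_0|^2\kl(\Phi_v,\wh\sigma^2|\wh W|^2)$\\ \hline
Closed-loop&Output error&$\dfrac{|P_0|^2}{|\wh P|^2}|\wh A|^2|G-\wh G|^2|U|^2$\\ \cline{2-3}
&ARMAX&$\dfrac{\sigma_0^2|C_0|^2}{\wh\sigma^2|\wh C|^2}|\wh A|^2|G-\wh G|^2|U|^2+\dfrac{|P_0|^2}{|S|^2}\kl(|S_{yp}|^2\Phi_v,\wh\sigma^2|\wh S_{yp}\wh W|^2)$\\ \hline
\end{tabular}
\caption{Exact bias distribution under the hypotheses of Theorems~\ref{t:oe} and \ref{t:armax}.}
\label{tab}
\end{table}

The two theorems yield a priori bounds. The closed-loop misfit is $T-\wh B/\wh P=S\eta$, so
\[
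\|P_0\eta\|^2=\big\langle|P_0/S|^2\,|T-\wh B/\wh P|^2\big\rangle ,
\]
which is $\langle|A_0|^2|G-\wh G|^2\Phi_u\rangle$ in open-loop. For every stationary point and every competitor,
\begin{align*}
&\|P_0\eta\|^2\le J(\theta_0)&&\text{(output error)},\\
&\|P_0\eta\|^2\le4\cJ(\theta_0),\qquad \langle|P_0|^2\kl(\Psi,\wh\Psi)\rangle\le\cJ(\theta_0)&&\text{(ARMAX)}.
\end{align*}
The factor $4$ comes from \eqref{e:split}, since $\|D_0\|^2\le\cJ(\theta_0)$ by definition and $\|\Delta_0\|^2\le\cJ(\theta_0)$ by \eqref{e:pyth2}. Neither the weights nor the right sides involve $\wh\theta$. In particular, the minimum of the output error criterion of \cite{VB18} bounds the misfit of every stationary point, in the weight of the minimizer.

The next result, proved in the Appendix, shows that these statements are not empty.

\begin{theorem}\label{t:exist}
Let $\Phi_r$ be bounded away from zero. A stationary point exists in each of the following cases:
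\begin{itemize}
\item[(a)] ARMAX predictor, with $\Psi$ bounded away from zero;
\item[(b)] output error predictor, with $S$ stable;
\item[(c)] output error predictor, under the hypotheses of Theorem~\ref{t:oe}.
\end{itemize}
Cases (a) and (b) do not require (H).
\end{theorem}

\section{Bias distribution for coloured excitations}\label{s:col}

\subsection{With regressor filtering}

If $\log\Phi_r$ is integrable, then $r=Q_f\bar r$, where $\bar r$ is white with unit variance and $Q_f$ is stable with no zero in $|z|<1$. Let $\phi_f=\phi/Q_f$ be the output error regressor generated by $\bar r$ instead of $r$. Filtering of this kind is considered in \cite[Section~4]{VB18}.

\begin{theorem}\label{t:filt}
Let $r=Q_f\bar r$ as above. Assume that $\deg S\le m$, $\deg R\le n$, and that $S$ has no zero in $|z|<1$. For the output error predictor, the equation $\E[\phi_f\varepsilon]=0$ has admissible solutions. They are characterized by \eqref{e:ineq} and satisfy \eqref{e:pyth}, with $\Phi_r$ replaced by $\Phi_r/|Q_f|^2=1$ in \eqref{e:J}.
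\end{theorem}

\begin{proof}
We have $\varepsilon=SQ_f\eta\bar r+Sw$. Lemma~\ref{l:filter} gives $\E[\phi_f\varepsilon]=(SQ_f)(F)\,\E[\phi_f\,(\eta\bar r)]$, and the matrix is invertible. The solutions are therefore the stationary points of the experiment excited by $\bar r$. Theorems~\ref{t:oe} and \ref{t:exist}(c) apply to that experiment.
\end{proof}

For a white signal $r_u$ added to the input in closed-loop, one takes $Q_f=S$. For a white input in open-loop, with the regressor filtered by $1/A_p$, where $A_p$ is monic, stable and of degree at most $m$, one takes $S=Q_f=A_p$. The weight is then $|A_0/A_p|^2$; this covers the H-OLOE scheme of \cite{VB26b}. For ARMAX predictors, if $1/Q_f$ is stable, one filters the data $y,u$ by $1/Q_f$. Theorem~\ref{t:armax} then applies with $\Psi/|Q_f|^2$ in place of $\Psi$.

\subsection{Without filtering}

For a nearly white excitation, \eqref{e:ineq} holds up to a factor that depends neither on the system nor on the size of the bias.

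\begin{theorem}\label{t:robust}
Assume that $\deg S\le m$, $\deg R\le n$, $S$ is stable, and $|\Phi_r-1|\le\rho<1$. Let $\theta_0$ be such that $\kappa=\max|Q_0|/\min|Q_0|$, taken over the unit circle, is finite and satisfies $\rho\kappa<1$. Then every stationary point of the output error predictor satisfies
\[
J(\wh\theta\,|\,\theta_0)\le\frac{1+\rho}{(1-\rho)(1-\rho^2\kappa^2)}\,J(\theta_0).
\]
\end{theorem}

\begin{proof}
Let $\cK\subset zH^2$ be the span of the transfer functions from $r$ to the entries of $\phi$. Orthogonality refers here to the unweighted norm $\|\cdot\|$. Put $f=S\eta$. Condition \eqref{e:stat} says that $\Phi_rf\perp\cK$. Let $d$ be the projection of $(\Phi_r-1)f$ on $zH^2$. Then $\|d\|\le\rho\|f\|$ and $f+d\perp\cK$.

Lemma~\ref{l:filter}, read as a statement on transfer functions, gives $Q_0(f+d)\perp\cK$. So the projection of $Q_0f$ on $\cK$ has norm at most $\|Q_0d\|\le\rho\kappa\|Q_0f\|$. By \eqref{e:split} and \eqref{e:span}, $Q_0f=D_0-\Delta_0$ with $\Delta_0\in\cK$. So the component of $Q_0f$ orthogonal to $\cK$ has norm at most $\|D_0\|$. Hence
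\[
(1-\rho^2\kappa^2)\|Q_0f\|^2\le\|D_0\|^2 .
\]
Finally, $J(\wh\theta\,|\,\theta_0)\le(1+\rho)\|Q_0f\|^2$ and $(1-\rho)\|D_0\|^2\le J(\theta_0)$.
\end{proof}

In open-loop, $Q_0=A_0$, and both $S$ and the scale of the signals are free. If $\Phi_u$ is continuous and positive, approximate $1/\Phi_u$ uniformly by positive cosine polynomials and factorize them. This gives $\rho\to0$ as $m\to\infty$. For any such input, \eqref{e:ineq} therefore holds up to a factor tending to $1$ as $m\to\infty$, uniformly in $G$, in $n$, and over competitors with bounded $\kappa$.

At fixed orders, on the other hand, (H) cannot be weakened in open-loop.

\begin{theorem}\label{t:nec}
Consider the unfiltered open-loop output error predictor, with $\Phi_u$ bounded above and away from zero. Let $G$ range over all stable systems with $G(0)=0$. The following are equivalent:
\begin{itemize}
\item[(a)] $u$ is autoregressive of order at most $m$;
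\item[(b)] for every $G$, every stationary point satisfies \eqref{e:ineq};
\item[(c)] for every $G$, every stationary point satisfies $\E[\phi\,\varepsilon_E]=0$;
\item[(d)] for every admissible $\wh\theta$ there is a constant $c$ such that $|\nabla J(\wh\theta)|\le c\|G-\wh G\|^2$ for all $G$ having $\wh\theta$ as a stationary point.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem~\ref{t:oe} gives (a)$\Rightarrow$(b). Put $f=G-\wh G$, so that $\varepsilon_E=\wh Afu+v$. Relations \eqref{e:split} and \eqref{e:span} do not use (H), and give
\[
J(\theta_0)=\langle|A_0f|^2\Phi_u\rangle+2(\wh\theta-\theta_0)^T\E[\phi\,(A_0fu)]+\E\big[((\wh\theta-\theta_0)^T\phi)^2\big].
\]
The gradient of $J(\theta_0)-J(\wh\theta\,|\,\theta_0)$ at $\theta_0=\wh\theta$ is thus $-2\E[\phi\varepsilon_E]$, whence (b)$\Rightarrow$(c). Also, $\nabla J(\wh\theta)$ is the sum of $-2\E[\phi\varepsilon_E]$, which is linear in $f$, and of a term $O(\|f\|^2)$. The $f$ for which $\wh\theta$ is stationary form a linear space, so scaling $f$ gives (c)$\Leftrightarrow$(d).

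Assume (c). Take $\wh B=z^m$ and $\wh A=(1-az)^n$, with $a\ne0$ so small that $|\wh A-1|<1$ on the closed unit disc. Up to sign, the transfer functions from $u$ to $\phi$ are $z^k$ ($1\le k\le m$) and $z^{m+k}/\wh A$ ($1\le k\le n$). They are independent, so they span
\[
\cK=\{zL/\wh A:\ L\text{ a polynomial},\ \deg L<n+m\}.
\]
Use the inner product $\langle f_1\overline{f_2}\,\Phi_u\rangle$, and let $\mathcal V$ be the orthogonal complement of $\cK$ in $zH^2$. If $f\in\mathcal V$ is stable, then $\wh\theta$ is a stationary point for $G=\wh G+f$, and (c) gives $\wh Af\in\mathcal V$. Stable elements are dense in $\mathcal V$, as one sees by projecting polynomials on it. Thus $\wh A\mathcal V\subset\mathcal V$. Now $1-az=\wh A^{1/n}$ is a uniformly convergent power series in $\wh A-1$, so $z\mathcal V\subset\mathcal V$.

It follows that $\mathcal V$ is orthogonal to $\cK+z^{-1}\cK=\{L/\wh A:\deg L\le n+m\}$, which contains the constant $1$. The projection of $1$ on $zH^2$ therefore lies in $\cK$. Write $\Phi_u=\lambda|H|^2$ with $H(0)=1$ and $H$, $1/H$ stable. That projection is $1-1/H$, so $(1-az)^n/H$ is a polynomial of degree at most $n+m$. Using two different values of $a$, we see that $1/H$ is a polynomial. Its degree is at most $m$, which is (a).
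\end{proof}

Property (c) is stated in \cite[Lemma~1]{VB26b} without restriction on the input spectrum, and is used there to identify the limits of OLOE and of an instrumental variable method. Theorem~\ref{t:nec} confirms it for the white input used in the simulations of that paper. It also shows that (c) fails for some systems whenever (a) fails. By (d), the error in the minimization rule of \cite{VB18} is then of first order in the misfit.

\section{Example}\label{s:ex}

We return to the system $G=-z+z^2/(1-\alpha z)$ of Lemma~\ref{l:counter}, whose only stationary model is $\wh G=-z/(1-\wh az)$. As $\alpha\to1$, the pole $\wh a$ tends to $-1/2$. The pole of the minimizer of $J$ is $(\alpha^2+\alpha-1)/(2-\alpha^2)$, which tends to $1$.

Take the competitor $A_0=1-\alpha z$, $B_0=-z$. Using \eqref{e:root}, we find
\[
D_0=(1+\alpha)z^2,\qquad
A_0(G-\wh G)=(1+\alpha)\,\wh a\,z^2\,\frac{\wh a-z}{1-\wh az},\qquad
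\Delta_0=\frac{(1+\alpha)(1-\wh a^2)\,z^2}{1-\wh az}.
\]
The squared norms are $(1+\alpha)^2$, $(1+\alpha)^2\wh a^2$ and $(1+\alpha)^2(1-\wh a^2)$, in agreement with \eqref{e:pyth}. The second function has constant modulus on the circle, so
\[
|G-\wh G|=(1+\alpha)|\wh a|\,/\,|A_0| .
\]
The misfit is thus inversely proportional to $|A_0|$, and is largest at low frequency. Since $\wh a<0$, the weight $|\wh A|^2$ is also largest at low frequency, and would have suggested the opposite distribution.

\section{Conclusion}

Under the hypotheses of Theorems~\ref{t:oe} and \ref{t:armax}, the stationary points of PLR algorithms are characterized by a frequency-domain comparison in which each competitor supplies the weight. The characterization is exact for any amount of undermodelling, and it bounds the bias by quantities that do not involve the identified model. A whitening filter extends it to coloured excitations. Without such a filter, the open-loop output error result holds precisely for autoregressive inputs of order at most $m$. For unfiltered ARMAX schemes outside (H), we have proved only the existence of stationary points. Their uniqueness and the convergence of the recursions are not addressed.

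\appendix
\section*{Appendix: proof of Theorem~\ref{t:exist}}

We use the following consequence of the homotopy invariance of the Brouwer degree \cite[Chapter~1]{De}. Let $\Omega\subset\mathbb R^k$ be bounded and open. Let $f_s(\theta)\in\mathbb R^k$ be continuous on $[0,1]\times\overline\Omega$, with no zero for $\theta\in\partial\Omega$. If $f_0$ is smooth and has exactly one zero, with nonsingular Jacobian, then $f_1$ has a zero.

\paragraph{1. Reduction.}
Write $\phi=\phi_d+\Gamma\xi$. Here $\phi_d$ lists the past values of $-y$ and $u$, followed by $p$ zeros for ARMAX. The polynomial vector $\Gamma$ has entries $z^kS$, $z^kR$ for output error, and $0,0,z^k$ for ARMAX. Thus $\Gamma(0)=0$, and for any two parameter vectors,
\begin{equation}\label{e:aff}
\Pi-\Pi'=(\theta-\theta')^T\Gamma,\qquad (Ay-Bu)-(A'y-B'u)=-(\theta-\theta')^T\phi_d .
\end{equation}
We shall prove that, for any admissible $\theta_1$, there is an admissible $\theta$ with
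\begin{equation}\label{e:goal}
\E[\phi\,(\Pi_1\xi)]=0 .
\end{equation}
In cases (a) and (b), take $A_1=1$, $B_1=0$, and $C_1=N$ in case (a). Then $\Pi_1\xi=\varepsilon$, so \eqref{e:goal} is \eqref{e:stat}.

In case (c), Lemma~\ref{l:filter} shows that \eqref{e:goal} is equivalent to \eqref{e:stat} for every admissible $\theta_1$, and we need only find one. By \eqref{e:data}, the monic greatest common divisor $S_c$ of $S$ and $R$ is stable. The polynomials $S/S_c$ and $zR/S_c$ are coprime. B\'ezout's identity therefore gives $A_1S+B_1R=S_c$ with $A_1$ monic, $B_1(0)=0$, $\deg A_1\le n$ and $\deg B_1\le m$.

For output error predictors, \eqref{e:goal} does not involve $\Psi$, so we may assume in all cases that $\Psi$ is bounded away from zero. The transfer matrix from $(r,w)$ to $(y,u)$ is bounded and has determinant $-1$. The spectral density matrix of $(y,u)$ is therefore bounded and uniformly positive definite.

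\paragraph{2. A perturbed equation.}
Let $\nu$ be a unit white noise uncorrelated with the data. Fix $0<\tau\le1$, and put $y_1=A_1y-B_1u$ and $\vartheta=\theta-\theta_1$. For $s\in[0,1]$ and admissible $\theta$, define
\[
\Pi\xi=sy_1-\vartheta^T\phi_d+\tau\nu,\qquad \phi=\phi_d+\Gamma\xi,\qquad x=\Pi_1\xi,\qquad f_s(\theta)=\E[\phi x].
\]
By \eqref{e:aff}, $x=sy_1+\tau\nu-\vartheta^T\phi$. Since $\nu(t)$ is uncorrelated with $y_1(t)$ and $\phi(t)$, any zero of $f_s$ satisfies
\begin{equation}\label{e:energy}
\E[x^2]=s\,\E[xy_1]+\tau^2 .
\end{equation}
So at the zeros, $x$ and $\xi=x/\Pi_1$ have variances bounded uniformly in $s$ and $\tau$. Stable monic polynomials of bounded degree have bounded coefficients. Hence $\Pi\xi$, and then $\vartheta^T\phi_d$, have bounded variance, and $\theta$ is bounded uniformly in $s$ and $\tau$.

Moreover $\tau^2\|1/\Pi\|^2\le\E[\xi^2]$. For fixed $\tau$, Fatou's lemma shows that a limit of such polynomials $\Pi$ has no zero on the circle. By Hurwitz's theorem it has none inside. So the zeros of all the $f_s$ lie in a compact subset of the open set of admissible parameters. Let $\Omega$ be a bounded open neighbourhood of this compact set whose closure consists of admissible parameters.

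For $s=0$ we have $f_0(\theta)=-\E[\phi\phi^T]\vartheta$, so $\theta_1$ is a zero. At any zero of $f_0$, \eqref{e:energy} gives $\vartheta^T\phi=0$ and $x=\tau\nu$. This means
\[
\vartheta^T\phi_d+\tau(\vartheta^T\Gamma/\Pi_1)\nu=0 .
\]
The two terms are uncorrelated, so both vanish, and $\vartheta=0$. The same argument shows that $\E[\phi\phi^T]$ is positive definite at $\theta_1$, so the Jacobian of $f_0$ is nonsingular there. Hence $f_1$ has a zero $\theta_\tau$. Its signal satisfies $\Pi_\tau\xi_\tau=A_\tau y-B_\tau u+\tau\nu$.

\paragraph{3. Removal of the perturbation.}
Along a sequence $\tau\to0$, $\theta_\tau$ converges to some $\theta$, and the spectral measures of $\xi_\tau$ converge weakly to a measure $\mu$. The limit $\Pi$ has no zero in $|z|<1$. Let $\Lambda$ be its monic factor containing the zeros on the circle, with their multiplicities, and let $d=\deg\Lambda$.

The filters $A_\tau/\Pi_\tau$ and $B_\tau/\Pi_\tau$ are bounded in norm and converge almost everywhere. So they converge weakly in $L^2$ to $A/\Pi$ and $B/\Pi$, which are square integrable. Hence $\Lambda$ divides $A$ and $B$. The polynomials $(A',B',\Pi')=(A,B,\Pi)/\Lambda$ define an admissible parameter $\theta'$. Let $\xi'$ and $\phi'$ be its unperturbed signals.

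On closed arcs free of zeros of $\Lambda$, the spectral densities of $\xi_\tau$ converge uniformly to that of $\xi'$. Thus $\mu$ is the spectral measure of $\xi'$ plus a measure $\mu_*$ carried by the zeros of $\Lambda$. Passing to the limit in $f_1(\theta_\tau)=0$ gives
\begin{equation}\label{e:lim}
\E[\phi'\,(\Pi_1\xi')]+\int\Gamma\,\overline{\Pi_1}\,d\mu_*=0 .
\end{equation}

It remains to show that $\mu_*=0$. Let $L$ be a real polynomial with $L(0)=0$ and $\deg L\le d$. The polynomials $(1+L)(A',B',\Pi')$ respect the degree bounds, so they define a parameter vector $\theta''$. By \eqref{e:aff},
\[
(\theta''-\theta')^T\Gamma=L\Pi',\qquad (\theta''-\theta')^T\phi'=L(\Pi'\xi'-A'y+B'u)=0 .
\]
So \eqref{e:lim} yields $\int L\,\Pi'\,\overline{\Pi_1}\,d\mu_*=0$, and by linearity this also holds for complex $L$. As $\Lambda$ has at most $d$ distinct zeros, $L$ can be chosen to vanish at all of them except any given one. Since $\Pi'\overline{\Pi_1}$ does not vanish on the circle, $\mu_*=0$. Therefore $\theta'$ solves \eqref{e:goal}. \qed

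\begin{thebibliography}{99}
\small
\bibitem{WL} B. Wahlberg, L. Ljung, Design variables for bias distribution in transfer function estimation, \emph{IEEE Trans. Automat. Control} 31 (1986) 134--144.
\bibitem{KL} A. Karimi, I.D. Landau, Comparison of the closed-loop identification methods in terms of the bias distribution, \emph{Systems Control Lett.} 34 (1998).
\bibitem{VB18} B. Vau, H. Bourl\`es, Some remarks on the bias distribution analysis of discrete-time identification algorithms based on pseudo-linear regressions, \emph{Systems Control Lett.} 119 (2018) 46--51; arXiv:1806.06895.
\bibitem{VB26a} B. Vau, H. Bourl\`es, On the bias distribution of pseudo-linear regression algorithms for recursive identification, \emph{Int. J. Adapt. Control Signal Process.} (2026).
\bibitem{VB26b} B. Vau, H. Bourl\`es, Connections between instrumental variable, pseudo-linear regression, and prediction error methods in terms of their minimized criteria, arXiv:2611.22349 (2026).
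\bibitem{Reg} P.A. Regalia, \emph{Adaptive IIR Filtering in Signal Processing and Control}, Marcel Dekker, 1995.
\bibitem{MR} C.T. Mullis, R.A. Roberts, The use of second-order information in the approximation of discrete-time linear systems, \emph{IEEE Trans. Acoust. Speech Signal Process.} 24 (1976).
\bibitem{In} Y. Inouye, Approximation of multivariable linear systems with impulse response and autocorrelation sequences, \emph{Automatica} 19 (1983).
\bibitem{BGL} C.I. Byrnes, S.V. Gusev, A. Lindquist, A convex optimization approach to the rational covariance extension problem, \emph{SIAM J. Control Optim.} 37 (1998).
\bibitem{GL} T.T. Georgiou, A. Lindquist, Kullback--Leibler approximation of spectral density functions, \emph{IEEE Trans. Inform. Theory} 49 (2003).
\bibitem{JA} C.R. Johnson, B.D.O. Anderson, Sufficient excitation and stable reduced-order adaptive IIR filtering, \emph{IEEE Trans. Acoust. Speech Signal Process.} 29 (1981) 1212--1215.
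\bibitem{SSAS} P. Stoica, T. S\"oderstr\"om, A. Ahl\'en, G. Solbrand, On the convergence of pseudo-linear regression algorithms, \emph{Int. J. Control} 41 (1985).
\bibitem{Ga} S. Garatti, A counterexample to the uniqueness of the asymptotic estimate in ARMAX model identification via the correlation approach, \emph{Systems Control Lett.} 74 (2014).
\bibitem{RMA} P.A. Regalia, M. Mboup, M. Ashari, Existence of stationary points for pseudo-linear regression identification algorithms, \emph{IEEE Trans. Automat. Control} 44 (1999).
\bibitem{CF} J.L. Cantor, D.F. Findley, Recursive estimation of possibly misspecified MA(1) models: convergence of a general algorithm, \emph{IMS Lecture Notes Monogr. Ser.} 52 (2006) 20--47.
\bibitem{LK} I.D. Landau, A. Karimi, A recursive algorithm for ARMAX model identification in closed loop, \emph{IEEE Trans. Automat. Control} 44 (1999).
\bibitem{De} K. Deimling, \emph{Nonlinear Functional Analysis}, Springer, 1985.
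\end{thebibliography}

\end{document}
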